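\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}

\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\L}{\mathbb{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\us}{\underline{\bb\sigma}}
\newcommand{\Proof}{\noindent\textbf{\textit{Proof: }}}

\title{Time--space trade-offs for anisotropic and inhomogeneous density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time and the memory needed to estimate a bounded density on $[0,1]^d$ from $n$ observations, over the smoothness classes attached to dyadic piecewise polynomial selection. The smoothness is measured in $\L_p$, and $\alpha d$ denotes its harmonic mean. We prove that any algorithm which makes $T$ accesses to the sample, in any data-dependent order, uses $M$ bits of workspace and writes its estimate as a list of disjoint pieces has a maximal quadratic risk at least of order $(TM\log(2TM))^{-\alpha/(\alpha+1)}$. No complexity assumption is made. When $\alpha\geq 2/p-1$, $n\leq T\leq n^2$ and $n^\varepsilon\leq M\leq n$, an adaptive procedure reaches the larger of that bound and the minimax rate, up to a factor $n^\varepsilon$ in $TM$. For more inhomogeneous classes, we consider algorithms that keep their estimate in memory and read each observation a bounded number of times, in any order that depends little on the data. To reach the minimax rate, they need almost $n$ bits when $\alpha$ is close to $1/p-1/2$.
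\end{abstract}

\tableofcontents

\section{Introduction}

Several estimators are known to adapt to a smoothness that varies both in space and with the direction. Examples are thresholding in a tensor product basis, studied by Neumann~\cite{Neumann}, and the selection of a dyadic partition, proposed by Donoho~\cite{Donoho} and carried over to densities by Klemel\"a~\cite{Klemela}. The dyadic piecewise polynomial estimator of Akakpo~\cite{Akakpo} has two further merits. It reaches the minimax rate up to a constant, on classes where the smoothness may be measured in $\L_p$ with $p$ as small as one likes, and its running time is linear in the sample size $n$. Neither of these orders can be improved, but the memory is another matter. The procedure fills a table indexed by about $n/\log(n)$ rectangles, whereas a partition into about
\[
D_n=n^{1/(2\alpha+1)}
\]
rectangles is enough to reach the minimax rate when the harmonic mean of the smoothness indices is $\alpha d$. This raises two questions: how much of that table can be saved in linear time, and how much more if one accepts to wait longer?

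Lower bounds for estimation with limited memory, surveyed by Berg, Ordentlich and Shayevitz~\cite{BOS}, mostly concern data that arrive as a stream. Quan and Lin~\cite{QuanLin} treat nonparametric regression in one pass. Shamir~\cite{Shamir} and Braverman, Garg, Ma, Nguyen and Woodruff~\cite{BGMNW} show that a sparse signal may need far more memory or communication to be found than to be described. Lovett and Zhang~\cite{LZ} and Braverman \textit{et al.}~\cite{BGLWWZ} study the detection of one heavy symbol, known as the needle problem, and Li and Lyu~\cite{LiLyu} study uniformity testing. They allow several passes, all in the same order. These bounds do not apply to a program that can consult any stored observation at any moment. Such a program need not even hold its answer in memory, since it can write a piecewise polynomial one piece at a time. For programs of that generality, trade-offs between time and space go back to the work of Borodin and Cook~\cite{BC} on sorting, followed for instance by Beame~\cite{Beame} and by Beame, Clifford and Machmouchi~\cite{BCM}. They concern the computation of a prescribed function of the input. We know of no such result for nonparametric estimation, where every answer with a small risk is acceptable.

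We prove two lower bounds and one upper bound over the classes of~\cite{Akakpo}. The first lower bound holds for every procedure that writes its estimate as a list of disjoint pieces, whatever its way of accessing the sample. With $T$ accesses and $M$ bits of workspace, its maximal risk is at least of order
\begin{equation}
n^{-2\alpha/(2\alpha+1)}+\big(TM\log(2TM)\big)^{-\alpha/(\alpha+1)}.
\label{eq:intro}
\end{equation}
So the minimax rate requires $TM$ to be of order $nD_n/\log(n)$ at least. Conversely, for $n\leq T\leq n^2$ and $n^\varepsilon\leq M\leq n$, we build a dyadic piecewise polynomial estimator that runs in time $\mathcal O(T)$ with $M$ bits and does not use the smoothness. When $\alpha\geq 2/p-1$, it attains~\eqref{eq:intro}, up to a constant in the first term and to a factor $n^\varepsilon$ in $TM$. On these classes, whatever the anisotropy, the least workspace for minimax estimation in linear time is thus $D_n$, up to an arbitrarily small power of $n$. The second lower bound concerns strong inhomogeneity. It holds for procedures that keep their estimate in memory and read each observation at most $\kappa$ times. The order of reading is arbitrary, and it may depend on the data if the information that it carries is counted as memory. For $\alpha=1/p$, for instance, such procedures need of the order of $n/D_n^{\kappa+3}$ bits to reach the minimax rate. When $p$ is small, they can therefore save only a small power of $n$ on the table of~\cite{Akakpo}, although $D_n$ is itself a small power of $n$. We do not determine the exact trade-off when $\alpha<2/p-1$.

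Section~\ref{sec:lower} describes the framework and states the lower bounds. Section~\ref{sec:upper} presents the estimator, its risk and its implementation. The three theorems are proved in Sections~\ref{sec:proof1},~\ref{sec:proof2} and~\ref{sec:proof3}.

\section{Lower bounds under time and memory constraints}\label{sec:lower}

\subsection{Framework and notation}

We observe independent variables $Y_1,\ldots,Y_n$, $n\geq 2$, with a common density $s$ on $[0,1]^d$. The dimension $d$ and the maximal degrees $\bb r=(r_1,\ldots,r_d)\in\N^d$ are fixed. For a \emph{shape} $\bb j\in\N^d$, we write $|\bb j|=j_1+\ldots+j_d$, and $\mathcal G_{\bb j}$ is the partition of the cube into $2^{|\bb j|}$ dyadic rectangles, or cells, with sides $2^{-j_1},\ldots,2^{-j_d}$. Shapes are compared coordinatewise. The space $V_{\bb j}$ consists of the functions that are polynomial on each cell of $\mathcal G_{\bb j}$, with degree at most $r_l$ in the $l$-th variable.

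For $\bb\sigma\in\prod_{l=1}^d(0,r_l+1)$, $0<p<\infty$ and $k\in\N$, we set $\us=\min_l\sigma_l$ and
\[
\alpha=\Big(\sum_{l=1}^d\frac1{\sigma_l}\Big)^{-1},\qquad
\tau=\alpha+\frac12-\frac1p,\qquad
\bb j(k)=\big(\lfloor k\us/\sigma_l\rfloor\big)_{1\leq l\leq d},\qquad
N_k=2^{k\us/\alpha}.
\]
Thus $\alpha$ is the quantity $H(\bb\sigma)/d$ of~\cite{Akakpo}, and
\begin{equation}
2^{-d}N_k\leq 2^{|\bb j(k)|}\leq N_k,\qquad 2N_k\leq N_{k+1}\leq 2^dN_k.
\label{eq:Nk}
\end{equation}
Let $e_k(s)=\inf_{t\in V_{\bb j(k)}}\|s-t\|_p$. For $0<p'\leq\infty$, $R>0$ and $L>1$, the class $\mathcal P=\mathcal P(\bb\sigma,p,p',R,L)$ consists of the densities $s$ such that
\[
\|s\|_\infty\leq L\qquad\text{and}\qquad \big\|\big(N_k^{\alpha}e_k(s)\big)_{k\in\N}\big\|_{\ell_{p'}}\leq R.
\]
With $\bb r=\lfloor\bb\sigma\rfloor+1$, these are the classes of~\cite{Akakpo}, Section 3.2. We write $\psi_n=n^{-2\alpha/(2\alpha+1)}$, so that $\psi_n=D_n/n=D_n^{-2\alpha}$. Unless otherwise stated, $c$ and $C$ denote positive reals that depend only on $d$, $\bb r$ and the parameters of $\mathcal P$, and that may change from line to line.

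\subsection{Procedures with arbitrary access to the sample}

A \emph{procedure with time $T$ and workspace $M$} has a state in $\{0,1\}^M$, with a fixed initial value, and performs $T$ steps. At each step, it chooses from its current state at most one index $u\in\{1,\ldots,n\}$ and reads $Y_u$. From the state and the value read, it then determines its next state and writes finitely many \emph{pieces}, possibly none. A piece is a rectangle $K$ together with a polynomial $P_K$. The rectangles written during a run must be pairwise disjoint, and they cannot be read back. The estimator is $\hat s=\sum_K P_K\one_K$. The rules are arbitrary measurable maps, which may depend on the number of the step and on a random seed independent of the sample. We denote by $\mathcal A(T,M)$ the set of all the estimators obtained in this way.

Computations between two accesses are free, and so is the storage of the seed. Hence $\mathcal A(T,M)$ covers every random access machine that writes a piecewise polynomial in time $T$ with $M$ bits of working memory, the sample being read-only. Some convention on the output is unavoidable, since a mere copy of the sample encodes any estimator. We shall only use that the value of $\hat s$ at a point is written at most once.

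\begin{theo}\label{th:general}
For every class $\mathcal P$ and all integers $T,M\geq1$,
\[
\inf_{\hat s\in\mathcal A(T,M)}\ \sup_{s\in\mathcal P}\E_s\big[\|s-\hat s\|_2^2\big]
\geq c\Big(\psi_n+\big(TM\log(2TM)\big)^{-\alpha/(\alpha+1)}\Big).
\]
\end{theo}

\begin{corol}\label{cor:general}
Let $A>0$, and let $\hat s\in\mathcal A(T,M)$ have a risk at most $A\psi_n$ over $\mathcal P$. Then $TM\geq c_A\, nD_n/\log(n)$. If moreover $T\leq An$, then $M\geq c_AD_n$. Here $c_A>0$ depends only on $A$, $d$, $\bb r$ and $\mathcal P$.
\end{corol}

\noindent
As in~\cite{BC}, the proof cuts the run into stages and bounds the progress of one stage simultaneously for all its initial states. Here a guess made at random is right half of the time, so progress is measured by the excess of correct guesses.

\subsection{Procedures that read each observation a bounded number of times}

Theorem~\ref{th:general} never asks for a workspace of larger order than $D_n$ in linear time. We now show that inhomogeneity may require much more. For integers $\kappa,M\geq1$ and $B\geq0$, we consider the procedures with time $\kappa n$ and workspace $M$ such that, for each value of the seed,
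\begin{itemize}
\item no observation is read more than $\kappa$ times;
\item the sequence of the indices read takes at most $2^B$ values as the sample varies.
\end{itemize}
They write no piece. Their estimator is any measurable function of the final state and of the seed with values in $\L_2([0,1]^d)$. We denote by $\mathcal R(\kappa,M,B)$ the set of these estimators. The case $B=0$ allows $\kappa$ passes in arbitrary fixed or random orders, as well as any interleaving of such passes. The case $B=\kappa M$ allows the order of each pass to be chosen from the state reached after the previous one. The estimator of~\cite{Akakpo} can be computed with $\kappa=1$ and $B=0$, since it only depends on local empirical moments.

\begin{theo}\label{th:reread}
Assume that $\alpha\leq1/p$. For all $\kappa,M\geq1$ and $B\geq0$,
\[
\inf_{\hat s\in\mathcal R(\kappa,M,B)}\ \sup_{s\in\mathcal P}\E_s\big[\|s-\hat s\|_2^2\big]
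\geq c_\kappa\big(n^{\kappa+2}(M+B)\big)^{-p\alpha/(\kappa+3)},
\]
where $c_\kappa>0$ depends only on $\kappa$, $d$, $\bb r$ and $\mathcal P$.
\end{theo}

\noindent
Since $2\alpha+1=2\tau+2/p$, we have $\psi_n=(nD_n^{-2\tau})^{-p\alpha}$, which gives the following consequence.

\begin{corol}\label{cor:reread}
Assume that $(1/p-1/2)_+<\alpha\leq1/p$. If $\hat s\in\mathcal R(\kappa,M,B)$ has a risk at most $A\psi_n$ over $\mathcal P$, then
\[
M+B\geq c_{A,\kappa}\;nD_n^{-2(\kappa+3)\tau},
\]
where $c_{A,\kappa}>0$ depends only on $A$, $\kappa$, $d$, $\bb r$ and $\mathcal P$.
\end{corol}

\noindent
That bound exceeds $D_n$ by a power of $n$ as soon as $(\kappa+3)\tau<\alpha$. For fixed $p<2$ and $\kappa$, its exponent tends to $1$ as $\alpha$ decreases to $1/p-1/2$. It also applies within the range of Theorem 4 in~\cite{Akakpo}, which requires a certain quantity $q(d,\bb\sigma,p)$ to exceed $1$. Indeed, for an isotropic class with $\alpha=1/p$ and $p<2$, one finds $q(d,\bb\sigma,p)=1+p/2$ and $D_n=n^{p/(2+p)}$, and the bound is of order $n^{1-(\kappa+3)p/(2+p)}$.

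\smallskip\noindent
\textbf{\textit{Remark:}} We do not claim that the exponent $\kappa+3$ is optimal. For passes made in one and the same order, sharper bounds on the needle problem are proved in~\cite{LZ,BGLWWZ}. The point of Theorem~\ref{th:reread} is that the order is arbitrary.

\section{Adaptive estimation with prescribed time and memory}\label{sec:upper}

In this section, we fix $0<\varepsilon<1$, $n\leq T\leq n^2$ and $n^\varepsilon\leq M\leq n$. The estimator combines known ingredients: a tensor product basis as in~\cite{Neumann}, a penalty of the kind introduced by Birg\'e and Massart~\cite{BM}, and the processing of a long vector segment by segment, as in~\cite{Shamir}. Finer scales are estimated from fewer observations. A last selection step makes it possible to write the result piece by piece.

\subsection{Estimation on one block}

We use the tensor products of Alpert's multiwavelets~\cite{Alpert}. In one variable, the functions of level $0$ form an orthonormal basis of the polynomials of degree at most $r_l$. For $j\geq1$, those of level $j$ span the orthogonal complement of the piecewise polynomials on $2^{j-1}$ intervals in those on $2^j$ intervals. They are the rescaled copies of $r_l+1$ fixed functions on each dyadic interval of length $2^{1-j}$. A product of functions of levels $j_1,\ldots,j_d$ is said to have shape $\bb j$. We obtain an orthonormal basis of $\L_2([0,1]^d)$ in which the functions of shapes $\bb j\leq\bb J$ span $V_{\bb J}$.

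The functions of shape $\bb j$ fall into $\prod_l(r_l+1)$ \emph{blocks}. A block consists of functions $\Phi_1,\ldots,\Phi_N$, where $N$ is a power of $2$ and $2^{|\bb j|-d}\leq N\leq2^{|\bb j|}$. Their supports $K_1,\ldots,K_N$ are rectangles of volume $1/N$ that partition the cube, each being a union of cells of $\mathcal G_{\bb j}$. Moreover, $\|\Phi_i\|_\infty\leq C(d,\bb r)\sqrt N$.

Given a block and a sample size $m\leq n$, we set
\[
\theta_i=\langle s,\Phi_i\rangle,\qquad
\hat\theta_i=\frac1m\sum_{v=1}^m\Phi_i(Y_v),\qquad
\hat L=\max_{1\leq i\leq N}\frac Nm\sum_{v=1}^m\one_{K_i}(Y_v).
\]
Let $w(0)=0$, $w(u)=u\log(eN/u)+\log^2(n)$ for $1\leq u\leq N$, and $\pen(u)=a_0\hat Lw(u)/m$. For $S\subset\{1,\ldots,N\}$, we denote by $\hat\theta_S$ the vector $\hat\theta$ with its coordinates outside $S$ set to $0$. We choose $\hat S$ that maximizes $\|\hat\theta_S\|_2^2-\pen(|S|)$ among the sets whose cardinality is $0$ or a power of $2$, and we put $\tilde\theta=\hat\theta_{\hat S}$.

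\begin{prop}\label{prop:block}
If $a_0=a_0(d,\bb r)$ is large enough, $N\log(n)\leq m\leq n$ and $\|s\|_\infty\leq L$, then with probability at least $1-n^{-3}$,
\begin{equation}
\|\tilde\theta-\theta\|_2^2\leq C(d,\bb r)\min_{S\subset\{1,\ldots,N\}}\Big\{\|\theta_{S^c}\|_2^2+L\frac{w(|S|)}m\Big\}.
\label{eq:block}
\end{equation}
\end{prop}

\subsection{Selection of a dyadic piecewise polynomial}

We set
\[
W=TMn^{-\varepsilon/2},\qquad m(x)=\min\{n,\lfloor W/x\rfloor\},\qquad N_{\max}=\min\{n,\sqrt W\}\,e^{-\sqrt{\log(n)}}.
\]
A shape $\bb j$ is \emph{admissible} if $2^{|\bb j|}\leq N_{\max}$. The \emph{pilot estimator} $\tilde s_{\mathrm{pil}}$ is obtained by estimating each block of admissible shape $\bb j$ as above with $m=m(2^{|\bb j|})$, the other coefficients being set to $0$.

The grids involved in the pilot estimator are not nested, which makes it costly to write as a list of pieces. So, for each admissible $\bb J$, we consider the \emph{chain} $\{\lceil\vartheta\bb J\rceil,\ 0\leq\vartheta\leq1\}$, which is a totally ordered set of shapes. For $\bb j\leq\bb J$, let $\bar{\bb j}$ be the least element of the chain such that $\bar{\bb j}\geq\bb j$. We define $\tilde s_{\bb J}\in V_{\bb J}$ by estimating each block of shape $\bb j\leq\bb J$ with $m=m(2^{|\bar{\bb j}|})$. Last, we choose an admissible $\hat{\bb J}$ that minimizes $\|\tilde s_{\bb J}-\tilde s_{\mathrm{pil}}\|_2$, and we set $\tilde s=\tilde s_{\hat{\bb J}}$. That estimator does not depend on $\bb\sigma$, $p$, $p'$, $R$ or $L$.

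For $\alpha>(1/p-1/2)_+$, let
\[
\beta=
\begin{cases}
\alpha/(\alpha+1)&\text{if }\alpha\geq2/p-1,\\
p\alpha/2&\text{if }\alpha<2/p-1\text{ and }\alpha\leq1/p,\\
2\tau/(2\tau+1)&\text{if }1/p<\alpha<2/p-1.
\end{cases}
\]
In the next statement, all operations are counted, on a random access machine with words of $\mathcal O(\log(n))$ bits.

\begin{theo}\label{th:upper}
There exist $n_0$ and $C_0$, depending only on $d$, $\bb r$ and $\varepsilon$, such that the following holds for $n\geq n_0$, $n\leq T\leq n^2$ and $n^\varepsilon\leq M\leq n$. The estimator $\tilde s$, computed with $\mathcal O(\log(n))$ bits of precision, can be written as a list of disjoint pieces in time $C_0T$ with $M$ bits of workspace. For every class $\mathcal P$ with $\alpha>(1/p-1/2)_+$,
\[
\sup_{s\in\mathcal P}\E_s\big[\|s-\tilde s\|_2^2\big]\leq C_\varepsilon\Big(\psi_n+\big(TMn^{-\varepsilon}\big)^{-\beta}\Big),
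\]
where $C_\varepsilon$ depends only on $\varepsilon$, $d$, $\bb r$ and $\mathcal P$.
\end{theo}

\noindent
If $\alpha\geq2/p-1$, which holds for all $\alpha$ when $p\geq2$, then Theorems~\ref{th:general} and~\ref{th:upper} have the same exponent. The rate $\psi_n$ is then reached up to a constant as soon as $TM\geq n^{1+\varepsilon}D_n$, whereas Corollary~\ref{cor:general} requires $TM\geq c_AnD_n/\log(n)$. In all cases, $2\beta>2\alpha/(2\alpha+1)$. So, with $T=M=n$ and $\varepsilon$ small enough in terms of $\alpha$ and $p$, the rate $\psi_n$ is reached in linear time. For a fixed radius $R$, the restriction $q(d,\bb\sigma,p)>1$ of~\cite{Akakpo} is therefore not imposed by linear time.

\smallskip\noindent
\textbf{\textit{Remark:}} The first and third values of $\beta$ also appear, with $n2^\ell$ in place of $TM$, in the rates of Acharya, Canonne, Singh and Tyagi~\cite{ACST} for observations compressed to $\ell$ bits each. When $\alpha<2/p-1$, we do not know whether $\beta$ is optimal over $\mathcal A(T,M)$. Theorem~\ref{th:reread} does not settle that question, since it excludes procedures that read some observations many times, as ours does.

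\subsection{Implementing the procedure}\label{sec:implement}

We prove here the computational part of Theorem~\ref{th:upper}. Let $b=\lfloor Mn^{-\varepsilon/4}\rfloor$, and let $\widetilde{\mathcal O}$ hide powers of $\log(n)$ and constants that depend on $d$, $\bb r$ and $\varepsilon$. There are $\widetilde{\mathcal O}(1)$ admissible shapes, blocks and sample sizes. The sample is only accessed through \emph{requests}. A request with parameter $x$, a power of $2$ not larger than $N_{\max}$, names at most $b$ functions in a block of shape $\bb j$ with $2^{|\bb j|}\leq x$. It returns their empirical coefficients and the numbers of observations in their supports, computed from $Y_1,\ldots,Y_{m(x)}$. The computation goes as follows.
\begin{enumerate}
\item For each block and each of its sample sizes, compute $\hat L$ and $\hat S$. The set of the $u$ largest $|\hat\theta_i|$, with ties broken by index, is described by one threshold and one index. These are found by bisection, with $\mathcal O(\log(n))$ sweeps through the block, $b$ functions at a time. Only the description of $\hat S$ is stored.
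\item Compute all the distances $\|\tilde s_{\bb J}-\tilde s_{\mathrm{pil}}\|_2$ by further sweeps, and deduce $\hat{\bb J}$.
\item Go through the cells of $\mathcal G_{\hat{\bb J}}$ in lexicographic order along the chain, so that those lying in a given cell of a grid of the chain are consecutive. For each block of shape $\bb j\leq\hat{\bb J}$, a cell of $\mathcal G_{\bar{\bb j}}$ meets exactly one support. Keep in a buffer the coefficients needed for $b$ consecutive cells of $\mathcal G_{\bar{\bb j}}$, and refill it by a request when it is exhausted. On each cell of $\mathcal G_{\hat{\bb J}}$, add up the $\widetilde{\mathcal O}(1)$ relevant terms and write the resulting polynomial.
\end{enumerate}
Altogether, there are $\widetilde{\mathcal O}(\lceil x/b\rceil)$ requests with parameter $x$. The rest of the work takes time $\widetilde{\mathcal O}(N_{\max})=o(T)$ and $\widetilde{\mathcal O}(b)=o(M)$ bits.

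If $x\geq b$, we serve a request by scanning the first $m(x)$ observations and locating each of them in the sorted list of requested supports. All these requests take time $\widetilde{\mathcal O}(W/b+N_{\max})=o(T)$.

If $x<b$, we use tables prepared beforehand. For each shape with $2^{|\bb j|}<b$, round every $j_l$ up to a multiple of $\lfloor\varepsilon\log_2(n)/(8d)\rfloor$. This yields at most $C(d,\varepsilon)$ grids, each with at most $bn^{\varepsilon/8}$ cells. In a single pass, we accumulate in each cell of these grids the sums of the monomials of degrees at most $\bb r$, in constant time per observation. Whenever the number of observations read equals one of the $\mathcal O(\log(n))$ values $m(x)$, we convert these sums into tables of coefficients and counts. This takes time $\mathcal O(n)+\widetilde{\mathcal O}(bn^{\varepsilon/8})=\mathcal O(n)$ and $\widetilde{\mathcal O}(bn^{\varepsilon/8})=o(M)$ bits.

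Last, $\mathcal O(\log(n))$ bits of precision, for the observations and for the arithmetic, give each $\hat\theta_i$ within $n^{-2}$, and the same value at each request. The proof of Proposition~\ref{prop:block} allows for that error. Rounding the final polynomials changes $\tilde s$ by at most $1/n$ in $\L_2$, which is negligible.

\section{Proofs of Theorem~\ref{th:general} and Corollary~\ref{cor:general}}\label{sec:proof1}

Let $k\in\N$, and let $C_1,\ldots,C_N$ be the cells of $\mathcal G_{\bb j(k)}$. We halve each cell in a direction $l$ such that $\sigma_l=\us$, and we let $\varphi$ be equal to $1$ on the lower halves and to $-1$ on the upper halves. For $\omega\in\{-1,1\}^N$, we set
\[
s_\omega=1+h\sum_{i=1}^N\omega_i\varphi\one_{C_i},\qquad h=c_0N_k^{-\alpha}.
\]
Since $s_\omega\in V_{\bb j(k+1)}$, we have $e_{k'}(s_\omega)=0$ for $k'>k$, and $e_{k'}(s_\omega)\leq h$ for $k'\leq k$. So we can fix $c_0\in(0,1/2]$, independent of $k$, such that all the $s_\omega$ belong to $\mathcal P$.

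\begin{prop}\label{prop:stages}
Let $G\geq1$ be an integer, $\Delta=\min\{n,\lceil T/G\rceil\}$ and $\ell=\log(64G)$. If
\begin{equation}
(G-1)M+G\leq\frac N{32},\qquad \Delta h^2\ell\leq\frac N{6144},\qquad 32h\ell\leq1,
\label{eq:conditions}
\end{equation}
then every $\hat s\in\mathcal A(T,M)$ satisfies $2^{-N}\sum_\omega\E_{s_\omega}[\|s_\omega-\hat s\|_2^2]\geq h^2/4$.
\end{prop}

\Proof We fix the seed and draw $\omega$ uniformly. Write $C_i=C_1+x_i$ up to boundaries, and fix $x$ in the interior of $C_1$. When the procedure writes a piece that contains $x+x_i$, we say that it guesses $\hat\omega_i=\varphi(x)\,\mathrm{sign}(\hat s(x+x_i)-1)$, with $\mathrm{sign}(0)=1$. If it writes no such piece, then $\hat\omega_i=0$. Each coordinate is guessed at most once. Unless $\hat\omega_i=\omega_i$, we have $|\hat s-s_\omega|(x+x_i)\geq h$, so that
\[
(\hat s-s_\omega)^2(x+x_i)\geq h^2(1-\hat\omega_i\omega_i)/2.
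\]
By summing over $i$ and integrating over $x$, we see that it is enough to prove
\begin{equation}
\E[\langle\hat\omega,\omega\rangle]\leq N/2.
\label{eq:advantage}
\end{equation}

We cut the run into $G$ stages of at most $\lceil T/G\rceil$ steps. Let us run one stage from a fixed state $z$, whether or not the procedure actually reaches that state. Let $g\in\{-1,0,1\}^N$ record the first guess made on each coordinate during that stage, and set $F=\langle g,\omega\rangle-\|g\|_1/4$. Each new index is chosen from the values already read. So, given $\omega$, the successive distinct observations read are independent with density $s_\omega$. We extend them to an infinite sequence $X_1,X_2,\ldots$ with the same property. Then $g$ is a function of $X=(X_1,\ldots,X_\Delta)$.

Let $S_i=\sum_{v\leq\Delta}\varphi(X_v)\one_{C_i}(X_v)$. Given $X$, the $\omega_i$ are independent, with means
\[
\mu_i=\tanh\big(S_i\,\mathrm{artanh}(h)\big),\qquad|\mu_i|\leq2h|S_i|.
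\]
Let $Z$ be the number of cells such that $|S_i|>1/(16h)$. Then $\langle g,\mu\rangle\leq Z+\|g\|_1/8$, and Hoeffding's lemma gives
\begin{equation}
\E\big[e^{F/4}\,\big|\,X\big]\leq\exp\Big(\frac{\langle g,\mu\rangle}4+\frac{\|g\|_1}{32}-\frac{\|g\|_1}{16}\Big)\leq e^{Z/4}.
\label{eq:hoeffding}
\end{equation}

In order to bound $\E[e^{Z/4}]$, we let the $X_v$ arrive at the jump times of an independent Poisson process with rate $2\Delta$. Let $S_i(t)$ be the sum of the $\varphi(X_v)\one_{C_i}(X_v)$ over the arrivals up to time $t$. Given $\omega$, the processes $S_i(\cdot)$ are independent, and each is the difference of two independent Poisson processes with rates $(1\pm h\omega_i)\Delta/N$. For $h\leq|\lambda|\leq1$,
\[
\log\E\big[e^{\lambda S_i(1)}\,\big|\,\omega\big]=\frac{2\Delta}N\big(\cosh(\lambda)-1+h\omega_i\sinh(\lambda)\big)\leq\frac{6\Delta\lambda^2}N.
\]
We take $\lambda=\pm32h\ell$. By~\eqref{eq:conditions}, this is allowed and the right-hand side is at most $\ell$. The maximal inequality for exponential martingales then shows that $\sup_{t\leq1}|S_i(t)|>1/(16h)$ with probability at most $2e^{-2\ell+\ell}=1/(32G)$. So the number $Z'$ of cells where this occurs satisfies $\E[e^{Z'/4}]\leq e^{N/(32G)}$. By Chebyshev's inequality, there are at least $\Delta$ arrivals before time $1$ with probability at least $1/2$. That event is independent of $Z$ and implies $Z\leq Z'$. Together with~\eqref{eq:hoeffding}, this yields
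\[
\E\big[e^{F/4}\big]\leq2e^{N/(32G)}.
\]

Let us now write $F_{t,z}$ for the variable $F$ attached to stage $t$ and state $z$. There are at most $2^{M_t}$ initial states to consider, with $M_1=0$ and $M_t=M$ for $t\geq2$. By Jensen's inequality,
\[
\E\Big[\max_zF_{t,z}\Big]\leq4\log\Big(\sum_z\E\big[e^{F_{t,z}/4}\big]\Big)\leq4(M_t+1)+\frac N{8G}.
\]
In the actual run, the guesses of the different stages have disjoint supports. Hence
\[
\E[\langle\hat\omega,\omega\rangle]\leq\frac N4+\sum_{t=1}^G\E\Big[\max_zF_{t,z}\Big]\leq\frac N4+4\big((G-1)M+G\big)+\frac N8\leq\frac N2,
\]
which is~\eqref{eq:advantage}. $\blacksquare$

\medskip
We now prove Theorem~\ref{th:general}. Let $A_0$ be a large constant, and recall that $N$ and $N_k$ are comparable by~\eqref{eq:Nk}. If $G=1$ and $k$ is the least integer such that $N_k^{2\alpha+1}\geq A_0n$, then~\eqref{eq:conditions} holds and $h^2\geq c\psi_n$. Next, let $k$ be the least integer such that
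\[
N_k^{2\alpha+2}\geq A_0\,TM\log(2TM),
\]
and let $G=\lceil N/(128M)\rceil$. Then $(G-1)M+G\leq N/64+1$ and $\ell\leq\log(64N)$, so the first and third conditions in~\eqref{eq:conditions} hold for $A_0$ large enough. Besides, $\Delta\leq1+128TM/N$ and $\ell\leq C\log(A_0)\log(2TM)$, so that
\[
\frac{\Delta h^2\ell}N\leq C\,\frac{\log(64N)}{N^{2\alpha+1}}+C\,\frac{\log(A_0)}{A_0}.
\]
The second condition thus holds for $A_0$ large enough, and $h^2\geq c(TM\log(2TM))^{-\alpha/(\alpha+1)}$. This proves Theorem~\ref{th:general}.

The first assertion of Corollary~\ref{cor:general} follows directly. For the second one, we may assume that $n$ is large, since $M\geq1$. Let $k$ be the largest integer such that $h^2/4>A\psi_n$. Then $N$ is of order $D_n$ and $N/h^2$ is of order $n$, with constants depending on $A$. As $T\leq An$, the last two conditions in~\eqref{eq:conditions} hold for a large enough constant $G$ and all large $n$. By Proposition~\ref{prop:stages}, the first one must fail, hence $M\geq c_AD_n$. $\blacksquare$

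\section{Proof of Theorem~\ref{th:reread}}\label{sec:proof2}

\subsection{An inequality for repeated readings}

The next proposition says that a procedure with a small memory hardly notices a rare contamination of its sample. We denote by $\TV$ the total variation distance.

\begin{prop}\label{prop:reread}
Let $(\nu_i)_{i\in I}$ be a finite family of probability measures on $[0,1]^d$ with average $P$, and let $0<\eta\leq1$. Consider a procedure as in the definition of $\mathcal R(\kappa,M,B)$, with a fixed seed. Let $Q_0$ and $Q_i$ be the laws of its final state when the observations are independent with law $P$ and $(1-\eta)P+\eta\nu_i$ respectively. If
\begin{equation}
2000\,\kappa^2(12n\eta)^{\kappa+3}(M+B)\leq n,
\label{eq:small}
\end{equation}
then $|I|^{-1}\sum_{i\in I}\TV(Q_0,Q_i)\leq1/4$.
\end{prop}

\noindent
We shall share the stages of the run among several players and freeze the observations that are seen by more than one player. That device is classical for branching programs; see Alon and Maass~\cite{AM} and Beame, Saks, Sun and Vee~\cite{BSSV}. There, the hard instance is placed on the inputs that remain free. Here we cannot choose which observations are contaminated, so we weight the random sharing in such a way that all of them remain free.

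\medskip
\Proof Each observation is drawn from $\nu_i$ with probability $\eta$. With probability at least $11/12$, the number $m$ of such observations is at most $\bar m=12n\eta$. Let $P_{i,m}$ be the law of the sample given $m$, and $P_0=P^{\otimes n}$. By convexity, it is enough to prove the bound $1/6$ under $P_{i,m}$ for each integer $m\leq\bar m$. As $P_{i,0}=P_0$, we assume that $1\leq m\leq\bar m$.

\smallskip
\textit{Traces.} We cut the run into $G=\lceil12\kappa^2\bar m^2\rceil$ stages of at most $\Delta=\lceil\kappa n/G\rceil$ steps. By~\eqref{eq:small}, $G\leq13\kappa^2\bar m^2\leq n$, so $\Delta\leq2\kappa n/G$. The \emph{trace} of a run consists of the sequence of the indices read and of the states at the ends of the stages. It takes at most $2^{B+GM}$ values, and it determines the final state.

Let us fix a trace, and assume that the event $\mathcal E$ on which it occurs has $P_0(\mathcal E)>0$. The trace prescribes the set $S_t$ of the indices read during stage $t$. We have $\mathcal E=\bigcap_t\mathcal E_t$, where $\mathcal E_t$ is the event that stage $t$, started from the prescribed state, asks for the prescribed indices and ends in the prescribed state. The event $\mathcal E_t$ depends only on $(Y_u)_{u\in S_t}$. Let $R_u=\{t:u\in S_t\}$. By adding fictitious stages with $S_t=\{u\}$ and no constraint, we may assume that $|R_u|=\kappa$ for all $u$.

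Let $\mathcal S$ be the set of the $(u_1,\ldots,u_m)\in\{1,\ldots,n\}^m$ such that $R_{u_1},\ldots,R_{u_m}$ are pairwise disjoint. A given $R_u$ meets $R_{u'}$ for at most $\kappa\Delta$ indices $u'$, so
\begin{equation}
1\geq\frac{|\mathcal S|}{n^m}\geq1-\frac{m^2\kappa\Delta}{2n}\geq\frac{11}{12}.
\label{eq:S}
\end{equation}
Let $f_i=d\nu_i/dP$, and let $\E_{\mathcal E}$ be the expectation under $P_0(\cdot\,|\,\mathcal E)$. The density of $P_{i,m}$ with respect to $P_0$ is the average of $\prod_jf_i(Y_{u_j})$ over all tuples of distinct indices. Therefore,
\begin{equation}
\frac{P_{i,m}(\mathcal E)}{P_0(\mathcal E)}\geq\frac1{n^m}\sum_{(u_1,\ldots,u_m)\in\mathcal S}\E_{\mathcal E}\Big[\prod_{j=1}^mf_i(Y_{u_j})\Big].
\label{eq:ratio}
\end{equation}

\smallskip
\textit{Colouring.} We give each stage a colour in $\{1,\ldots,m\}$, independently and uniformly, and we write $\E_\chi$ for the expectation over that colouring. Let $U_j$ be the set of the indices $u$ such that all the stages in $R_u$ have colour $j$. The probability that $u_j\in U_j$ for all $j$ is $m^{-\kappa m}$ if $(u_1,\ldots,u_m)\in\mathcal S$, and $0$ otherwise. So the right-hand side of~\eqref{eq:ratio} is equal to
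\[
\E_\chi\bigg[\Omega\;\E_{\mathcal E}\Big[\prod_{j=1}^m\frac1{|U_j|}\sum_{u\in U_j}f_i(Y_u)\Big]\bigg],
\qquad\text{where }\ \Omega=\prod_{j=1}^m\frac{m^\kappa|U_j|}n.
\]
Colourings with $\Omega=0$ are discarded here and below. The same computation, with $m$ or $m-1$ indices, gives
\begin{equation}
\E_\chi[\Omega]=\frac{|\mathcal S|}{n^m}\qquad\text{and}\qquad\E_\chi\Big[\frac\Omega{|U_j|}\Big]\leq\frac{m^\kappa}n.
\label{eq:Omega}
\end{equation}

Let us fix the colouring, and let $Y_F$ be the family of the observations whose indices lie in no $U_j$. Apart from $Y_F$, a stage of colour $j$ only reads indices in $U_j$. Hence, under $P_0(\cdot\,|\,\mathcal E,Y_F)$, the families $(Y_u)_{u\in U_j}$, $1\leq j\leq m$, are independent. Let $\pi_j$ be their laws, and let $\delta_j$ be the Kullback--Leibler divergence of $\pi_j$ from $P^{\otimes U_j}$. Then $\sum_j\delta_j=\log(1/P_0(\mathcal E|Y_F))$, and Jensen's inequality gives
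\begin{equation}
\E_{\mathcal E}\Big[\sum_{j=1}^m\delta_j\Big]\leq\log\frac1{P_0(\mathcal E)}.
\label{eq:KL}
\end{equation}
Let $\bar\pi_j$ be the average of the $|U_j|$ marginals of $\pi_j$, and $\rho_j(i)=\int f_i\,d\bar\pi_j$. By superadditivity and convexity, the divergence of $\bar\pi_j$ from $P$ is at most $\delta_j/|U_j|$. The Markov kernel $y\mapsto(f_i(y)/|I|)_{i\in I}$ sends $P$ to the uniform law on $I$, and $\bar\pi_j$ to $\rho_j/|I|$. So, by Pinsker's inequality,
\begin{equation}
\frac1{|I|}\sum_{i\in I}(1-\rho_j(i))_+\leq\TV(\bar\pi_j,P)\leq\sqrt{\frac{\delta_j}{|U_j|}}.
\label{eq:pinsker}
\end{equation}

\smallskip
\textit{Conclusion.} By conditional independence, and since $\prod_j\rho_j\geq1-\sum_j(1-\rho_j)_+$,
\[
\frac{P_{i,m}(\mathcal E)}{P_0(\mathcal E)}\geq\E_\chi\Big[\Omega\,\E_{\mathcal E}\Big[\prod_j\rho_j(i)\Big]\Big]
\geq\frac{11}{12}-\E_\chi\Big[\Omega\,\E_{\mathcal E}\Big[\sum_j(1-\rho_j(i))_+\Big]\Big].
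\]
We average over $i$, then use~\eqref{eq:pinsker}, the Cauchy--Schwarz inequality,~\eqref{eq:S},~\eqref{eq:Omega} and~\eqref{eq:KL}:
\begin{align*}
\frac1{|I|}\sum_{i\in I}\Big(1-\frac{P_{i,m}(\mathcal E)}{P_0(\mathcal E)}\Big)_+
&\leq\frac1{12}+\bigg(\E_\chi\Big[\Omega\,\E_{\mathcal E}\Big[\sum_j\delta_j\Big]\Big]\ \E_\chi\Big[\sum_j\frac\Omega{|U_j|}\Big]\bigg)^{1/2}\\
&\leq\frac1{12}+\bigg(\frac{m^{\kappa+1}}n\log\frac1{P_0(\mathcal E)}\bigg)^{1/2}.
\end{align*}
We now multiply by $P_0(\mathcal E)$ and sum over the traces. The left-hand side becomes the average total variation distance between the laws of the trace under $P_0$ and under $P_{i,m}$. The entropy of the trace is at most $B+GM\leq13\kappa^2\bar m^2(M+B)$. So, by Jensen's inequality and~\eqref{eq:small}, that distance is at most $1/12+\sqrt{13/2000}\leq1/6$. $\blacksquare$

\subsection{Reduction to a rare contamination}

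Let $A_0$ be a large constant, which may depend on $\kappa$, and let $k$ be the least integer such that $N=2^{|\bb j(k)|}$ satisfies
\[
N\geq A_0\big(n^{\kappa+2}(M+B)\big)^{1/(\kappa+3)}.
\]
We set $\ell=\lceil N^{1-p\alpha}\rceil$, so that $\ell\leq2N^{1-p\alpha}$ since $p\alpha\leq1$. For $A_0$ large enough, $\ell\leq N/8$ and~\eqref{eq:small} holds with $\eta=1/N$. Let $C_1,\ldots,C_N$ be the cells of $\mathcal G_{\bb j(k)}$. For each subset $\Lambda$ of $\{1,\ldots,N\}$ with $\ell$ elements, let
\[
s_\Lambda=1-\frac{h\ell}N+h\sum_{i\in\Lambda}\one_{C_i}.
\]
We have $e_{k'}(s_\Lambda)=0$ for $k'\geq k$, and $e_{k'}(s_\Lambda)\leq h(\ell/N)^{1/p}\leq ChN_k^{-\alpha}$ for $k'<k$. So we can fix $h\in(0,1/4]$, depending only on $d$ and $\mathcal P$, such that all the $s_\Lambda$ belong to $\mathcal P$.

Let $\hat s\in\mathcal R(\kappa,M,B)$, with a fixed seed, and let $\hat\Lambda$ index $\ell$ cells on which the mean of $\hat s$ is largest. We pair each $i\in\Lambda\setminus\hat\Lambda$ with a different $i'\in\hat\Lambda\setminus\Lambda$. The mean of $s_\Lambda-\hat s$ on $C_i$ exceeds its mean on $C_{i'}$ by at least $h$, hence
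\begin{equation}
\|s_\Lambda-\hat s\|_2^2\geq\frac{h^2}{2N}\,|\Lambda\setminus\hat\Lambda|.
\label{eq:loss}
\end{equation}

We draw $\Lambda$ uniformly, by choosing first a set $\Lambda'$ of $\ell-1$ elements and then an element $i$ of its complement $I$. Given $\Lambda'$, let $\bar s$ be the average of the $s_{\Lambda'\cup\{i\}}$ over $i\in I$. The functions
\[
\bar s+N\big(s_{\Lambda'\cup\{i\}}-\bar s\big),\qquad i\in I,
\]
have integral $1$ and are at least $1-h-Nh/|I|\geq1-3h\geq0$. They are thus the densities of probability measures $\nu_i$, whose average $P$ has density $\bar s$. Moreover, $(1-\eta)P+\eta\nu_i$ has density $s_{\Lambda'\cup\{i\}}$. Proposition~\ref{prop:reread} gives
\[
\frac1{|I|}\sum_{i\in I}Q_i(i\in\hat\Lambda)\leq\frac14+\frac1{|I|}\sum_{i\in I}Q_0(i\in\hat\Lambda)\leq\frac14+\frac\ell{|I|}\leq\frac12.
\]
Given $\Lambda$, the element $i$ is uniform in $\Lambda$, so $\E[|\Lambda\setminus\hat\Lambda|]\geq\ell/2$. By~\eqref{eq:loss}, the average risk is at least $h^2N^{-p\alpha}/4$. This holds for every seed, and the choice of $N$ completes the proof. $\blacksquare$

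\section{Proof of Theorem~\ref{th:upper}}\label{sec:proof3}

In view of Section~\ref{sec:implement}, it remains to bound the risk.

\subsection{Proof of Proposition~\ref{prop:block}}

In this proof, $C$ depends only on $d$ and $\bb r$. Let $\xi=\hat\theta-\theta$, $L_i=N\int_{K_i}s$ and $L_0=\max_iL_i\in[1,L]$. Since $N\log(n)\leq m$, Bernstein's inequality shows that, with probability at least $1-2Nn^{-6}$, the empirical counterpart of each $L_i$ differs from it by at most $L_i/2+12$. As $\hat L\geq1$, we then have $L_0\leq26\hat L$ and $\hat L\leq14L$.

A signed sum $f$ of $u$ functions of the block satisfies $\|f\|_\infty\leq C\sqrt N$ and $\E_s[f^2(Y_1)]\leq CuL_0$. There are at most $(2eN/u)^u$ such sums. Let $y_u=\log(2eN/u)+5\log(n)/u$. By Bernstein's inequality again, with probability at least $1-Nn^{-5}$, we have for all $1\leq u\leq N$
\[
\max_{|S|=u}\frac1u\sum_{i\in S}|\xi_i|\leq C\Big(\sqrt{\frac{L_0y_u}m}+\frac{\sqrt Ny_u}m\Big)\leq C\sqrt{\frac{L_0y_u}m},
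\]
where we used $Ny_u\leq CN\log(n)\leq Cm$. That bound is unaffected by a rounding error of $n^{-2}$. It applies in particular to the $u$-th largest $|\xi_i|$, and $\sum_{v\leq u}y_v\leq Cw(u)$. So, for $a_0$ large enough and with probability at least $1-n^{-3}$,
\[
\|\xi_S\|_2^2\leq\pen(|S|)/4\quad\text{for all }S.
\]

On that event, let $S$ have cardinality $0$ or a power of $2$, and set $Q=2\|\theta_{S^c}\|_2^2+\pen(|S|)$. By definition of $\hat S$,
\[
\|\hat\theta_{S\setminus\hat S}\|_2^2+\pen(|\hat S|)\leq\|\hat\theta_{\hat S\setminus S}\|_2^2+\pen(|S|)\leq Q+\pen(|\hat S|)/2.
\]
Therefore,
\[
\|\tilde\theta-\theta\|_2^2=\|\xi_{\hat S}\|_2^2+\|\theta_{\hat S^c}\|_2^2
\leq\frac{\pen(|\hat S|)}4+\|\theta_{S^c}\|_2^2+2\|\hat\theta_{S\setminus\hat S}\|_2^2+\frac{\pen(|S|)}2\leq\frac52\,Q.
\]
Any nonempty set can be enlarged so that its cardinality is a power of $2$, and this at most doubles $w(|S|)$. Inequality~\eqref{eq:block} follows. $\blacksquare$

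\subsection{Size of the coefficients}

Replacing $p'$ by $\infty$ and $p$ by $\min\{p,2/(\alpha+1)\}$ enlarges $\mathcal P$ and leaves $\beta$ unchanged. The three formulas for $\beta$ coincide when $\alpha=2/p-1$. So we assume from now on that
\[
p<2,\qquad\tau>0,\qquad\alpha\leq2/p-1,\qquad
\beta=\begin{cases}p\alpha/2&\text{if }\tau\leq1/2,\\2\tau/(2\tau+1)&\text{if }\tau>1/2.\end{cases}
\]
The \emph{level} of a shape $\bb j$ is the least $k$ such that $\bb j\leq\bb j(k)$. We set $\gamma=\min\{1/2,1/p-1/2\}>0$.

\begin{lemm}\label{lem:coef}
Let $s\in\mathcal P$ and $k\in\N$. Then $\inf_{t\in V_{\bb j(k)}}\|s-t\|_2^2\leq CN_k^{-\max\{2\tau,p\alpha\}}$. Moreover, the coefficients of $s$ in a block whose shape $\bb j$ has level $k$ satisfy
\[
\|\theta\|_p\leq CN_k^{-\tau}\big(2^{|\bb j|}/N_k\big)^\gamma.
\]
\end{lemm}

\Proof Let $t_k$ be a best $\L_p$-approximation of $s$ in $V_{\bb j(k)}$, $g_0=t_0$ and $g_k=t_k-t_{k-1}$ for $k\geq1$. Then $\|g_k\|_p\leq CN_k^{-\alpha}$. All (quasi-)norms are equivalent on the polynomials of degrees at most $\bb r$. By rescaling to each cell, we deduce that, if $K$ is a union of cells of $\mathcal G_{\bb j(k)}$, then
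\begin{equation}
\|g_k\one_K\|_q\leq CN_k^{1/p-1/q}\|g_k\one_K\|_p\qquad\text{for }q\in\{1,2\},\ q\geq p.
\label{eq:inverse}
\end{equation}
In particular, $\|g_k\|_2\leq CN_k^{-\tau}$. So $s=\sum_kg_k$ in $\L_2$, and $\|s-t_k\|_2^2\leq CN_k^{-2\tau}$. On each cell $K$, $t_k$ is a best approximation of $s$, so $\|t_k\one_K\|_p\leq C\|s\one_K\|_p$, and the equivalence of norms gives $\|t_k\|_\infty\leq CL$. Hence we also have $\|s-t_k\|_2^2\leq\|s-t_k\|_\infty^{2-p}\|s-t_k\|_p^p\leq CN_k^{-p\alpha}$.

A function $\Phi_i$ of the block is orthogonal to $g_{k'}$ for $k'<k$. For $k'\geq k$, we use $|\langle g_{k'},\Phi_i\rangle|\leq C2^{|\bb j|/2}\|g_{k'}\one_{K_i}\|_1$, then H\"older's inequality if $p\geq1$ and~\eqref{eq:inverse} if $p<1$. In both cases,
\[
\Big(\sum_i|\langle g_{k'},\Phi_i\rangle|^p\Big)^{1/p}\leq CN_{k'}^{-\tau}\big(2^{|\bb j|}/N_{k'}\big)^\gamma.
\]
These bounds decrease geometrically in $k'$. We conclude by summing their powers of order $\min\{1,p\}$. $\blacksquare$

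\subsection{Bound for the risk}

Let $k_\star$ be the largest $k$ such that $N_k\leq N_{\max}$. The shape $\bb J_\star=\bb j(k_\star)$ is admissible, so the definition of $\hat{\bb J}$ gives
\begin{equation}
\|s-\tilde s\|_2\leq\|s-\tilde s_{\bb J_\star}\|_2+2\|s-\tilde s_{\mathrm{pil}}\|_2.
\label{eq:triangle}
\end{equation}
For $n\geq n_0$, all the sample sizes are at least $N_{\max}\log(n)$, so Proposition~\ref{prop:block} applies. Thus~\eqref{eq:block} holds for all the blocks of $\tilde s_{\bb J_\star}$ and of $\tilde s_{\mathrm{pil}}$, except with probability at most $Cn^{-3}\log^d(n)$. In every block, $\|\tilde\theta\|_2\leq\|\hat\theta\|_1\leq C\sqrt n$. So the exceptional event contributes at most $C/n$ to the risk, and we now work outside of it.

For $1\leq k\leq k_\star$ and $\vartheta=k/k_\star$, the $l$-th coordinate of $\vartheta\bb J_\star$ lies in $(k\us/\sigma_l-1,k\us/\sigma_l]$. Hence $\lceil\vartheta\bb J_\star\rceil\geq\bb j(k)$ and $2^{|\lceil\vartheta\bb J_\star\rceil|}\leq2^dN_k$. The same holds for $k=0$ with $\vartheta=0$. Consequently, in both $\tilde s_{\bb J_\star}$ and $\tilde s_{\mathrm{pil}}$, a block of level $k\leq k_\star$ has a sample size $m=n$ or $m\geq cW/N_k$. We bound the errors of these two estimators together, by distinguishing three kinds of blocks.

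\smallskip
\textit{Blocks of level $k>k_\star$.} Whether it is estimated or not, such a block has a squared error at most $C\|\theta\|_2^2$, as follows from~\eqref{eq:block} with $S=\emptyset$. By Lemma~\ref{lem:coef}, their total is at most $CN_{\max}^{-\max\{2\tau,p\alpha\}}$. Since $p\alpha>2\alpha/(2\alpha+1)$ and $\max\{2\tau,p\alpha\}\geq2\beta$, that total is at most $C\psi_n+Ce^{C\sqrt{\log(n)}}W^{-\beta}$.

\smallskip
\textit{Blocks of level $k\leq k_\star$ with $m=n$.} Let $x=2^{|\bb j|}/N_k\leq1$ and $y=D_n/N_k$. For each $a>0$, the sum of the $x^a$ over the shapes of level $k$ is bounded uniformly in $k$, by a product of $d$ geometric series. The terms $\log^2(n)$ in $w$ contribute at most $C\log^{d+2}(n)/n\leq C\psi_n$ in all, and we leave them aside. If $y\geq1$, we take $S=\{1,\ldots,N\}$ in~\eqref{eq:block} and obtain $CxN_k/n$. These terms add up to at most $CD_n/n=C\psi_n$.

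If $y<1$, let $\delta=p\min\{\tau,\gamma\}$ and $v=D_n(xy)^\delta$, and let $S$ index the $u=\min\{N,\lfloor v\rfloor\}$ largest $|\theta_i|$. The other coefficients are at most $\|\theta\|_pv^{-1/p}$ in modulus, so Lemma~\ref{lem:coef} gives
\[
\|\theta_{S^c}\|_2^2\leq\|\theta\|_p^2\,v^{1-2/p}\leq CD_n^{-2\alpha}\,y^{2\tau}x^{2\gamma}(xy)^{-\delta(2/p-1)}\leq C\psi_n(xy)^\delta.
\]
Besides, $u\leq v\leq N_k$ and $N\leq N_k$, so that, if $u\geq1$,
\[
\frac{u\log(eN/u)}n\leq\frac{v\log(eN_k/v)}n\leq C\psi_n(xy)^{\delta/2}.
\]
Summing over the shapes and then over $k$, we obtain again at most $C\psi_n$.

\smallskip
\textit{Blocks of level $k\leq k_\star$ with $m\geq cW/N_k$.} Let $\lambda^2=N_k\log^2(n)/W$ and $S=\{i:|\theta_i|>\lambda\}$. Since $w(u)\leq Cu\log^2(n)$, Inequality~\eqref{eq:block} and Lemma~\ref{lem:coef} bound the squared error by
\[
C\sum_i\min\{\theta_i^2,\lambda^2\}\leq C\min\big\{\lambda^{2-p}\|\theta\|_p^p,\|\theta\|_p^2\big\}
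\leq C\log^2(n)\min\big\{W^{p/2-1}N_k^{2-p-p\alpha},N_k^{-2\tau}\big\}.
\]
The first term in the last minimum is nondecreasing in $N_k$, because $\alpha\leq2/p-1$. As $N_k\leq\sqrt W$, it is at most $W^{-p\alpha/2}$. The two terms are equal when $N_k=W^{1/(2\tau+1)}$, so their minimum is also at most $W^{-2\tau/(2\tau+1)}$. These blocks thus contribute at most $C\log^{d+2}(n)W^{-\beta}$.

\smallskip
Since $W^{-\beta}=n^{-\varepsilon\beta/2}(TMn^{-\varepsilon})^{-\beta}$, the three contributions add up to at most $C_\varepsilon(\psi_n+(TMn^{-\varepsilon})^{-\beta})$. Inequality~\eqref{eq:triangle} completes the proof. $\blacksquare$

\end{document}
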